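\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}[section]
\newcommand{\Hi}{{{\cal H}_\infty}}
\newcommand{\Lo}{{{\cal L}_1}}
\newcommand{\Lt}{{{\cal L}_2}}
\newcommand{\Li}{{{\cal L}_\infty}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Input-Delay Compensation in ${\cal L}_1$ Adaptive Control\\ up to the Causal Limit for Finite-Memory Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The range of input delays that a delay-compensated $\Lo$ adaptive controller can tolerate is determined. The plant has one input, stable nominal dynamics, and a norm-bounded matched uncertainty with any finite memory and any finite rate of variation. An explicit threshold $\tau_*$ is defined in terms of the nominal dynamics and the uncertainty bound. For every delay below $\tau_*$, a suitable rational filter and a large adaptive gain keep the state and the input uniformly close to those of a stable nonadaptive reference system. For every delay above $\tau_*$, no deterministic causal controller keeps the state bounded for all uncertainties, once the admitted memory and rate are large enough. For memoryless uncertainty that may vary fast enough, the design is within a factor $1.1$ of the best tolerable uncertainty if the plant has order one, and within a factor $1.05$ of the best tolerable delay if the uncertainty bound is large. In an example of Nguyen and Dankowicz, the guaranteed delay rises from $0.212$ to $0.41$ with their filter, and to $0.89$ with a redesigned one.
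\end{abstract}

\section{Introduction}

A controller that acts through a delayed actuator cannot respond at once to what it measures. During the dead time, any uncertainty in the plant acts unopposed. It is therefore natural to ask how long this time may be, and whether a given control architecture can tolerate all of it.

For known plants, the Smith predictor \cite{Smith} and the reduction method \cite{Artstein} remove the delay from the design problem. Work in \cite{BPK} extends predictor feedback to unknown delays and constant unknown parameters. The optimal $\Hi$ sensitivity of a dead-time system is computed in \cite{FTZ,ZK}, building on Sarason's interpolation theorem \cite{Sarason}. On the side of limitations, \cite{MM} bounds the delay margin of linear time-invariant controllers, and \cite{Guo} surveys impossibility theorems for general feedback laws. That small-gain conditions become necessary for dynamic uncertainty, even with nonlinear or time-varying elements in the loop, is the theme of \cite{PT,Shamma}.

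Our concern is the $\Lo$ architecture \cite{HC}, which combines fast adaptation with a low-pass filter and provides transient bounds for both state and input. Its delay margin is studied in \cite{CH}. For plants without delay, the filter is optimized in \cite{JH}, and the usual $\Lo$-norm condition is replaced by Lyapunov conditions in \cite{SZH}. The closest work is that of Nguyen and Dankowicz \cite{ND}, who analyze a modification suggested by Hovakimyan: a compensation delay $\hat\tau$ is inserted in the state predictor. Related schemes appear in \cite{ND17,N18}. Theorem~2 of \cite{ND} gives transient bounds under an $\Lo$-norm condition. A continuity argument shows that this condition holds when the input delay $\tau$ is small and $\hat\tau$ is near $\tau$. Explicit ranges for the two delays are left open there.

This paper extends those transient bounds to every delay below an explicit threshold $\tau_*$, and to a larger class of uncertainties, which may have finite memory (Theorem~\ref{thm:main}). After a short initial probing phase, an upper bound on the delay is all that needs to be known about it (Corollary~\ref{cor:unknown}). For the larger class, no causal controller can go beyond $\tau_*$ (Theorem~\ref{thm:limit}). For the memoryless class of \cite{ND} we do not find the exact limit. We prove a separate obstruction (Theorem~\ref{thm:memoryless}), which shows that, for rapidly varying parameters, the design is nearly optimal if the plant has order one or the uncertainty bound is large. We also give closed-form ranges of $\tau$ and $\hat\tau$ for the original controller of \cite{ND}. The dependence of the bounds on the adaptive gain is the same as in that work.

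Section~\ref{sec:plant} describes the plant and defines $\tau_*$. Section~\ref{sec:ref} introduces the reference system and its stability condition, and constructs the filter. The adaptive controller and its transient bounds are the subject of Sections~\ref{sec:ctrl} and~\ref{sec:trans}. Section~\ref{sec:limit} contains the impossibility results, Section~\ref{sec:num} revisits the example of \cite{ND}, and Section~\ref{sec:conc} lists what remains open.

\section{The Open-Loop Plant}
\label{sec:plant}

We write $|\cdot|$ for the Euclidean norm and $\|v\|_t:=\sup_{0\le s\le t}|v(s)|$. A transfer function $G$ is identified with its causal convolution operator. Its norm $\|G\|_\Hi$ is the supremum of $|G(s)|$ over $\re s>0$, and $\|G\|_\Lo$ is the total variation of its impulse response, regarded as a measure.

The plant is
\begin{align}
\label{plant}
\dot x(t)&=A_mx(t)+b\big(u(t-\tau)+\eta(t)\big),\qquad x(0)=x_0,\\
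\eta&=\Delta x+\sigma,\qquad (\Delta x)(t)=\theta^\top(t)x(t)+\int_0^t\kappa^\top(t,s)x(s)\,ds,\nonumber
\end{align}
where $x\in\mathbb R^n$, $u\in\mathbb R$, $A_m$ is Hurwitz, $b\neq0$, and $u(t)=0$ for $t<0$. Fix $\theta_b,\sigma_b>0$. The uncertainty $(\Delta,\sigma)$ is called \emph{$(r,d)$-admissible} if
\begin{itemize}
\item[(i)] $|\theta(t)|\le\theta_b$, $|\sigma(t)|\le\sigma_b$, and the gain of $\Delta$ on $\Lt(0,\infty)$ is at most $\theta_b$;
\item[(ii)] $\kappa$ is measurable and $\kappa(t,s)=0$ for $t-s\ge r$;
\item[(iii)] $\theta$, $\sigma$, and each $\kappa(\cdot,s)$ on $[s,\infty)$ are Lipschitz with constant $d$.
\end{itemize}
These conditions give $|\kappa|\le dr$ and $\|\Delta x\|_t\le(\theta_b+dr^2)\|x\|_t$. The case $r=0$ is the plant of \cite{ND}, where rate bounds on $\theta$ and $\sigma$ enter in the proof of Lemma~2. In that case the gain condition follows from $|\theta(t)|\le\theta_b$.

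Let $H(s):=(s\mathbb I-A_m)^{-1}b$. The function $|H(i\omega)|^2$ is rational, even, positive, and asymptotic to $|b|^2/\omega^2$. Hence there is a real rational scalar function $H_o$ of relative degree one, with all poles and zeros in $\re s<0$, such that $|H_o(i\omega)|=|H(i\omega)|$. We choose its sign so that its impulse response satisfies $h_o(0)=|b|$. Define $T_\tau$ on $\Lt(0,\tau)$ by $(T_\tau f)(t)=\int_0^th_o(t-s)f(s)\,ds$, and set
\begin{equation}
\label{taustar}
\gamma(\tau):=\|T_\tau\|,\qquad \tau_*:=\sup\{\tau\ge0:\ \theta_b\gamma(\tau)<1\}\in(0,\infty].
\end{equation}

The function $\gamma$ is continuous, vanishes only at $0$, and tends to $\|H\|_\Hi$. It is also strictly increasing. Indeed, if $\gamma(\tau)=\gamma(\tau')$ with $0<\tau<\tau'$, then the small translates of a maximizing vector of $T_\tau$ would be infinitely many linearly independent maximizing vectors of the compact operator $T_{\tau'}$. Thus $\theta_b\gamma(\tau)>1$ for every $\tau>\tau_*$.

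If $H_o=1/(s+a)$ with $a\ge0$, then $\gamma(\tau)^{-2}$ is the lowest eigenvalue of $-v''+a^2v$ under the conditions $v(0)=0$ and $v'(\tau)+av(\tau)=0$. The eigenfunction is $\sin\omega t$, where $\omega\cot\omega\tau=-a$ and $\pi/2\le\omega\tau<\pi$. This gives $\gamma(\tau)=2\tau/\pi$ for $a=0$ and, in general,
\begin{equation}
\label{scalar}
\tau_*=\frac{\arccos(-a/\theta_b)}{\sqrt{\theta_b^2-a^2}}\qquad(\theta_b>a).
\end{equation}

\section{Nonadaptive Reference System}
\label{sec:ref}

This section defines the behavior that the adaptive system is to reproduce. We state a stability condition, show that it can be met for every delay below $\tau_*$, and derive uniform bounds from it.

A \emph{filter} is a real rational, stable, strictly proper function $C(s)$ with $C(0)=1$. Let $y_d$ be a bounded continuous command, $k_d$ a feedforward gain, and $\hat\tau\ge0$. The reference system is \eqref{plant} with state $x_\rf$, with $\eta_\rf=\Delta x_\rf+\sigma$, and with the input determined by
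\begin{equation}
\label{uref}
u_\rf=-C(s)\big((e^{-\tau s}-e^{-\hat\tau s})u_\rf+\eta_\rf-k_dy_d\big).
\end{equation}
The choice $C=k/(s+k)$ gives the reference system of \cite{ND}.

\subsection{Delay-dependent stability condition}

Put
\[
\chi:=1+C(e^{-\tau s}-e^{-\hat\tau s}),\qquad F:=-\frac C\chi,\qquad
\Phi:=H(1+e^{-\tau s}F)=\frac{H(1-e^{-\hat\tau s}C)}{\chi}.
\]
Then
\begin{equation}
\label{refmap}
u_\rf=F(\eta_\rf-k_dy_d),\qquad x_\rf=\Phi\eta_\rf-k_dHe^{-\tau s}Fy_d+e^{A_mt}x_0 .
\end{equation}
Our stability condition is
\begin{equation}
\label{S}
\chi(s)\ne0\ \text{ for }\re s\ge0,\qquad \theta_b\|\Phi\|_\Hi<1 .
\end{equation}
It is implied by the condition of \cite{ND}, namely stability of $F$ together with $\theta_b\|\Phi\|_\Lo<1$.

Since $|e^{-\tau s}-e^{-\hat\tau s}|\le|\tau-\hat\tau||s|$ for $\re s\ge0$, condition \eqref{S} holds whenever
\begin{equation}
\label{explicit}
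\theta_b\|H(1-e^{-\hat\tau s}C)\|_\Hi+|\tau-\hat\tau|\,\|sC\|_\Hi<1 .
\end{equation}
Minimizing the first term is the weighted sensitivity problem of \cite{FTZ,ZK}. The next lemma shows that the restriction to filters does not change its value.

\begin{lem}
\label{lem:filter}
For $\hat\tau\ge0$, the infimum of $\|H(1-e^{-\hat\tau s}C)\|_\Hi$ over all filters is $\gamma(\hat\tau)$. Consequently, if $\hat\tau<\tau_*$, there are a filter and a $\delta>0$ such that \eqref{S} holds for all $\tau\ge0$ with $|\tau-\hat\tau|\le\delta$.
\end{lem}

\begin{proof}
The norm is unchanged when $H$ is replaced by $H_o$. Sarason's theorem \cite{Sarason}, for the inner function $e^{-\hat\tau s}$, states that
\[
\min_{R\in\Hi}\|H_o-e^{-\hat\tau s}R\|_\Hi=\|T_{\hat\tau}\|.
\]
This gives the lower bound. For the upper bound, take a minimizer $R$. By averaging it with $\overline{R(\bar s)}$, we may assume that it is real on the real axis. Set $E=H_o-e^{-\hat\tau s}R$, $B=k^2/(s+k)^2$, and
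\[
C_1(s)=e^{-\hat\tau\epsilon}B(s)R(s+\epsilon)/H_o(s),\qquad k,\epsilon>0.
\]
Then
\[
H_o(1-e^{-\hat\tau s}C_1)=B\,E(s+\epsilon)+(1-B)H_o+B\big(H_o(s)-H_o(s+\epsilon)\big).
\]
The first term has norm at most $\gamma(\hat\tau)$. The other two tend to zero in norm as $k\to\infty$ and $\epsilon\to0$.

The function $C_1$ is analytic on $\re s\ge0$ and vanishes at infinity. In the variable $z=(1-s)/(1+s)$ it belongs to the disk algebra, so it is a uniform limit of real polynomials that vanish at $z=-1$. We may therefore replace it, at arbitrarily small cost, by a real rational, stable, strictly proper $C_2$. Finally, for $\mu>0$, the function $C=(sC_2+\mu)/(s+\mu)$ is a filter, and
\[
1-e^{-\hat\tau s}C=\frac{s}{s+\mu}(1-e^{-\hat\tau s}C_2)+\mu\,\frac{1-e^{-\hat\tau s}}{s+\mu}.
\]
This step adds at most $\mu\hat\tau\|H\|_\Hi$ to the norm, and the first claim follows. The second follows from \eqref{explicit}.
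\end{proof}

For the first-order filter $C=k/(s+k)$ we have $|1-e^{-\hat\tau s}C|\le(\hat\tau+1/k)|s|$ and $\|sC\|_\Hi=k$. Thus \eqref{S} holds in the closed-form region
\begin{equation}
\label{first}
\theta_b\|sH\|_\Hi\Big(\hat\tau+\frac1k\Big)+k|\tau-\hat\tau|<1 .
\end{equation}
For large $k$, the region where \eqref{S} holds can be identified up to its boundary. Let
\[
m(\tau):=\|H(1-e^{-\tau s})\|_\Hi,\qquad
a_*:=\min_{\pi/6<\varphi\le\pi/2}\frac{2\varphi}{\sqrt{4\sin^2\varphi-1}}\approx1.4775 .
\]
The constant $a_*$ is known from the Smith predictor for an integrator \cite{DMN}, whose characteristic equation is also $\chi=0$.

\begin{lem}
\label{lem:chart}
Fix $\tau>0$ and $a\in\mathbb R$, and let $C=k/(s+k)$ and $\hat\tau=\tau+a/k$. If $|a|<a_*$ and $\theta_bm(\tau)<1$, then \eqref{S} holds for all large $k$. If $|a|>a_*$ or $\theta_bm(\tau)>1$, then it fails for all large $k$.
\end{lem}

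\begin{proof}
We have $\|\chi-1\|_\Hi=q:=\max_\omega|1-e^{-ia\omega}|/|1+i\omega|$. The substitution $\varphi=|a\omega|/2$ shows that $q<1$ for $|a|<a_*$ and $q>1$ for $|a|>a_*$. As $k\to\infty$, $\Phi$ tends to $H(1-e^{-\tau s})$ locally uniformly on the imaginary axis. This settles the case $\theta_bm(\tau)>1$. If $q<1$, then $\chi$ has no zeros in $\re s\ge0$ and $|\Phi|\le2|H|/(1-q)$. The convergence is then uniform, which proves the first claim.

If $q>1$, choose $\omega_0$ with $|1-e^{-ia\omega_0}|>|1+i\omega_0|$, and choose $\omega_k\in\frac{2\pi}{k\tau}\mathbb Z$ tending to $\omega_0$. With $s=ik\omega_k+z/\tau$,
\[
(1+s/k)\chi(s)\longrightarrow1+i\omega_0+e^{-z}(1-e^{-ia\omega_0})
\]
locally uniformly in $z$. The limit has a zero with $\re z>0$. By Hurwitz's theorem, $\chi$ has a zero with $\re s>0$ for all large $k$.
\end{proof}

\subsection{Transient performance of the reference system}

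Condition \eqref{S} controls energy, whereas transient bounds concern peak values. We pass from one to the other by the classical method of exponential weighting \cite{DV}.

\begin{lem}
\label{lem:peak}
Fix $C$, $\hat\tau$, $r$ and $d$, and let $J$ be a compact set of delays $\tau$ satisfying \eqref{S}. Then $\|F\|_\Lo$, $\|sF\|_\Lo$ and $\|\Phi\|_\Lo$ are bounded on $J$. Moreover, there is a $K$ such that, for $\tau\in J$, $(r,d)$-admissible $\Delta$, and continuous $z$ and $v$,
\begin{equation}
\label{peak}
z=\Phi\Delta z+v\ \text{ on }[0,t]\quad\Longrightarrow\quad\|z\|_t\le K\|v\|_t .
\end{equation}
\end{lem}

\begin{proof}
In any fixed half-plane $\re s\ge-\lambda_0$, $\chi\to1$ as $|s|\to\infty$, uniformly on $J$. By compactness, we can choose $\lambda_0>0$ so that this half-plane contains no pole of $H$ or $C$, and no zero of $\chi$ for any $\tau\in J$.

The Paley--Wiener theorem \cite[Ch.~2]{GLS} states that, if $G$ has an integrable impulse response and $1+G$ has no zeros in $\re s\ge0$, then $(1+G)^{-1}-1$ has an integrable impulse response. Apply it to $G=\chi(s-\lambda_0)-1$. This function depends continuously on $\tau$ in the $\Lo$ norm, and inversion is continuous in a Banach algebra. Hence $1/\chi(s-\lambda_0)$ is continuous and bounded on $J$ in that norm. The first claim follows. So do the bounds $\max_J\theta_b\|\Phi\|_\Hi<1$ and $|\phi(t)|\le M_0e^{-\lambda_0t}$, where $\phi$ is the impulse response of $\Phi$ and $M_0$ is independent of $\tau$.

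For $0<\lambda<\lambda_0$, let $N_t(z)^2=\int_0^te^{-2\lambda(t-s)}|z(s)|^2ds$. Conjugating $\Delta$ by $e^{\lambda t}$ changes its kernel by at most $dr(e^{\lambda r}-1)$, on a strip of width $r$. By Young's inequality and causality,
\[
N_t(\Delta z)\le\theta_\lambda N_t(z),\qquad\theta_\lambda:=\theta_b+dr^2(e^{\lambda r}-1).
\]
Likewise, the gain of $\Phi$ with respect to $N_t$ is at most $\|\Phi\|_\Hi+M_0\int_0^\infty(e^{\lambda s}-1)e^{-\lambda_0s}ds$. Fix $\lambda$ so small that the product of the two gains is at most some $q<1$ on $J$. Then $N_t(z)\le\|v\|_t/\big((1-q)\sqrt{2\lambda}\big)$. The Cauchy--Schwarz inequality gives
\[
|z(t)|\le\frac{M_0\theta_\lambda}{\sqrt{2(\lambda_0-\lambda)}}N_t(z)+|v(t)| .
\]
The same estimates hold at all earlier times, which proves \eqref{peak}.
\end{proof}

\begin{thm}
\label{thm:ref}
Under the assumptions of Lemma~\ref{lem:peak}, and for given bounds on $|x_0|$ and $\|y_d\|_\Li$, there is a $\rho$ such that
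\[
\|x_\rf\|_\Li\le\rho,\qquad\|u_\rf\|_\Li\le\rho
\]
for all $\tau\in J$ and all $(r,d)$-admissible uncertainties. Conversely, if $\chi$ has a zero in $\re s\ge0$, or if $\theta_b\|\Phi\|_\Hi>1$, then for some $r$ and $d$ an admissible uncertainty makes $(x_\rf,u_\rf)$ unbounded, with $x_0=0$ and $y_d=0$.
\end{thm}

\begin{proof}
The bounds follow from \eqref{refmap} and Lemma~\ref{lem:peak}. For the converse, recall that the Laplace transform of a bounded function is $O(1/\re s)$ in $\re s>0$. It thus has no pole there and no multiple pole on the imaginary axis.

If $\chi(s_0)=0$ with $\re s_0\ge0$, then $C(s_0)\ne0$, so $F$ has a pole at $s_0$. With $\Delta=0$ and $\sigma=\sigma_b\cos(t\operatorname{Im}s_0)$, the input $u_\rf=F\sigma$ is unbounded.

Otherwise, choose $\omega_0>0$ with $\theta_b|\Phi(i\omega_0)|>1$. Let $w_r(t)=\frac2r(1-t/r)_+$ for $t\ge0$. Its Fourier transform satisfies $W_r(0)=1$ and $|W_r(\omega)|\le\min\{1,4/(r|\omega|)\}$. For $v\in\mathbb C^n$, take $\theta=0$ and $\kappa(t,s)=2w_r(t-s)\re(ve^{i\omega_0(t-s)})$. The frequency response of this kernel is
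\[
G(i\omega)=vW_r(\omega-\omega_0)+\bar vW_r(\omega+\omega_0).
\]
As $r\to\infty$, the real-linear map $v\mapsto G(i\omega_0)$ tends to the identity, and $\|G\|_\Hi\le(1+o(1))|v|$. For large $r$ we can therefore arrange that $G(i\omega_0)=\overline{\Phi(i\omega_0)}/|\Phi(i\omega_0)|^2$ and $\|G\|_\Hi\le\theta_b$. With $\sigma=\sigma_b\cos\omega_0t$, the transform of $\eta_\rf=(1-G^\top\Phi)^{-1}\sigma$ has a multiple pole at $i\omega_0$. Hence $\eta_\rf$ is unbounded, and so is $x_\rf$.
\end{proof}

\begin{rmk}
The $\Lo$ norm in \cite{ND} may also be read as the induced $\Li$ gain. For $r=0$, the resulting condition yields \eqref{peak} directly. It can then replace the second part of \eqref{S} in the bounds of Theorems~\ref{thm:ref} and~\ref{thm:main}.
\end{rmk}

\section{${\cal L}_1$ Adaptive Controller with Delay Compensation}
\label{sec:ctrl}

The controller is that of \cite{ND}, with a general filter in place of $k/(s+k)$ and with the sign of $k_d$ matched to \eqref{uref}. Writing $\tilde x=\hat x-x$ and $\hat\eta=\hat\theta^\top x+\hat\sigma$, it reads
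\begin{align}
u&=-C(s)(\hat\eta-k_dy_d),\label{law}\\
\dot{\hat x}&=A_mx+A_{\rm sp}\tilde x+b\big(u(t-\hat\tau)+\hat\eta\big),\qquad\hat x(0)=x_0,\label{pred}\\
\dot{\hat\theta}&=\Gamma\,\mathbf{Proj}(\hat\theta,-\tilde x^\top Pb\,x;\theta_b,\nu),\qquad
\dot{\hat\sigma}=\Gamma\,\mathbf{Proj}(\hat\sigma,-\tilde x^\top Pb;\bar\sigma_b,\nu).\label{adapt}
\end{align}
The matrix $A_{\rm sp}$ is Hurwitz, $A_{\rm sp}^\top P+PA_{\rm sp}=-\mathbb I$, and $\Gamma>0$ is the adaptive gain. The initial estimates satisfy $|\hat\theta(0)|\le\theta_b$ and $|\hat\sigma(0)|\le\bar\sigma_b$.

We use three standard properties of the projection operator with radius $R$ and tolerance $\nu>0$ \cite{PP,HC}. It is locally Lipschitz. It keeps the estimate in the ball of radius $(1+\nu)R$. Finally,
\begin{equation}
\label{proj}
(\hat p-p)^\top\big(\mathbf{Proj}(\hat p,y;R,\nu)-y\big)\le0\qquad\text{whenever }|p|\le R .
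\end{equation}

\section{Transient Performance}
\label{sec:trans}

We now come to the main result. It extends the conclusion of \cite[Theorem~2]{ND} to the whole range of delays below $\tau_*$.

\begin{thm}
\label{thm:main}
Let $C$ be a filter, $\hat\tau\ge0$, and $J$ a compact set of delays satisfying \eqref{S}. Fix $r$, $d$, and bounds on $|x_0|$ and $\|y_d\|_\Li$. With $\rho$ from Theorem~\ref{thm:ref}, fix
\begin{equation}
\label{radius}
\bar\sigma_b\ge\sigma_b+(2+dr^2)(\rho+1).
\end{equation}
Then there are positive constants $C_0$, $b_r$, $b_u$ and $\psi_0$ with the following property. If $0<\psi\le\psi_0$ and $\Gamma\psi^2\ge C_0$, then for all $\tau\in J$ and all $(r,d)$-admissible uncertainties, the solution of \eqref{plant} and \eqref{law}--\eqref{adapt} exists for all time and
\begin{equation}
\label{bounds}
\|\tilde x\|_\Li\le\psi,\qquad\|x-x_\rf\|_\Li\le b_r\psi,\qquad\|u-u_\rf\|_\Li\le b_u\psi .
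\end{equation}
For every $\hat\tau<\tau_*$, the hypothesis is met with $J=\{\tau\ge0:|\tau-\hat\tau|\le\delta\}$, for some filter and some $\delta>0$ that depend only on $A_m$, $b$, $\theta_b$ and $\hat\tau$.
\end{thm}

The proof uses a bound on the prediction error. We obtain it by the Lyapunov argument of \cite{HC,ND}, with an additional term for the memory. Define
\[
\bar\sigma(t):=\sigma(t)+\int_0^t\kappa^\top(t,s)x(s)\,ds+u(t-\tau)-u(t-\hat\tau),
\]
and let $\tilde\theta=\hat\theta-\theta$, $\tilde\sigma=\hat\sigma-\bar\sigma$ and $\tilde\eta=\tilde\theta^\top x+\tilde\sigma$. Subtracting \eqref{plant} from \eqref{pred} gives
\begin{equation}
\label{err}
\dot{\tilde x}=A_{\rm sp}\tilde x+b\tilde\eta,\qquad\tilde x(0)=0 .
\end{equation}

\begin{lem}
\label{lem:lyap}
In the setting of Theorem~\ref{thm:main}, suppose that $\|x\|_{t_1}\le\rho+1$ and $\|u\|_{t_1}\le\rho+1$. Then $\|\tilde x\|_{t_1}\le\sqrt{C_0/\Gamma}$, where $C_0$ is independent of $t_1$, $\Gamma$, $\tau$ and the admissible uncertainty.
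\end{lem}

\begin{proof}
By \eqref{radius}, $|\bar\sigma|\le\bar\sigma_b$ on $[0,t_1]$. The projection bounds the estimates, and hence $\hat\eta$. Since $sC$ is proper and stable, \eqref{law} bounds $\dot u$. As $u(0)=0$, the input is Lipschitz on $(-\infty,t_1]$. By (ii) and (iii), the integral in $\bar\sigma$ is Lipschitz with constant $2dr(\rho+1)$. Thus
\[
|(\tilde\theta,\tilde\sigma)|\le R_1,\qquad|(\dot\theta,\dot{\bar\sigma})|\le d_1
\]
almost everywhere on $[0,t_1]$, with constants that have the stated independence.

Let $V=\tilde x^\top P\tilde x+(|\tilde\theta|^2+\tilde\sigma^2)/\Gamma$. By \eqref{proj} and \eqref{err},
\[
\dot V\le-|\tilde x|^2+\frac{2R_1d_1}\Gamma\le-\frac{V-R_1^2/\Gamma}{\lambda_{\max}(P)}+\frac{2R_1d_1}{\Gamma}
\]
almost everywhere. Since $V(0)\le R_1^2/\Gamma$, we get $\Gamma V\le R_1^2+2R_1d_1\lambda_{\max}(P)$ on $[0,t_1]$. Take $C_0$ to be this bound divided by $\lambda_{\min}(P)$.
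\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\hat\eta=\tilde\eta+\eta+(e^{-\tau s}-e^{-\hat\tau s})u$, so \eqref{law} becomes $u=F(\eta+\tilde\eta-k_dy_d)$. Put $z=x-x_\rf$. Comparison with \eqref{refmap} gives
\begin{equation}
\label{diff}
z=\Phi\Delta z+He^{-\tau s}F\tilde\eta,\qquad u-u_\rf=F\Delta z+F\tilde\eta .
\end{equation}
By \eqref{err}, $F\tilde\eta=|b|^{-2}b^\top(sF\,\mathbb I-FA_{\rm sp})\tilde x$. Lemma~\ref{lem:peak} therefore provides a $b_0$, independent of $\tau\in J$, with $\|F\tilde\eta\|_t\le b_0\|\tilde x\|_t$. Applying \eqref{peak} to \eqref{diff}, we obtain on the interval of existence
\begin{equation}
\label{gains}
\|z\|_t\le b_r\|\tilde x\|_t,\qquad\|u-u_\rf\|_t\le b_u\|\tilde x\|_t,
\end{equation}
where $b_r=K\|H\|_\Lo b_0$ and $b_u=b_0+(\theta_b+dr^2)b_r\sup_J\|F\|_\Lo$.

Set $\psi_0=1/(2\max\{b_r,b_u\})$. Suppose that $\max\{|z|,|u-u_\rf|\}$ first reaches $1$ at a time $t_1$. By Theorem~\ref{thm:ref}, Lemma~\ref{lem:lyap} applies and gives $\|\tilde x\|_{t_1}\le\psi$. Then \eqref{gains} bounds both differences by $1/2$, a contradiction. Hence \eqref{bounds} holds as long as the solution exists. All states of the closed loop, including those of a stable realization of $C$, are then bounded, so the solution is global. The last assertion is Lemma~\ref{lem:filter}.
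\end{proof}

As in \cite{ND}, the theorem requires $\hat\tau$ to be close to $\tau$. With exact state measurements, which are assumed throughout, a probing pulse removes this requirement.

\begin{cor}
\label{cor:unknown}
Let $0\le\tau_1<\hat\tau<\tau_*$, and fix $r$, $d$, and bounds on $|x_0|$ and $\|y_d\|_\Li$. There is a single controller that keeps $x$ and $u$ uniformly bounded for all $\tau\in[0,\tau_1]$ and all $(r,d)$-admissible uncertainties. From time $\hat\tau$ on, it consists of \eqref{law}--\eqref{adapt} followed by an artificial delay. The bounds \eqref{bounds} then hold relative to the reference system that starts at $x(\hat\tau)$ and has the same total delay.
\end{cor}

\begin{proof}
Take $C$ and $\delta$ from Lemma~\ref{lem:filter}. Apply $u=\mu$ on $[0,\epsilon)$ and $u=0$ afterwards. Let $\eta^0$ be the signal $\eta$ that would result from $\mu=0$. By linearity and Gronwall's inequality, there are positive constants $\eta_b$ and $M_1$, independent of $\tau$, $\mu$, $\epsilon$ and the uncertainty, such that
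\[
|\eta^0|\le\eta_b,\qquad|\eta-\eta^0|\le M_1\mu\epsilon\qquad\text{on }[0,\hat\tau].
\]
Moreover, $\eta=\eta^0$ on $[0,\tau]$. Choose $\mu=6\eta_b$ and $\epsilon=\min\{\delta,\hat\tau-\tau_1,1/(2M_1)\}$. By \eqref{plant}, the quantity
\[
Z(t)=\int_{(t-\epsilon)_+}^t\big(u(s-\tau)+\eta(s)\big)ds
\]
can be computed from the measured state. It satisfies $Z(t)\le\eta_b\epsilon$ for $t\le\tau$, and $Z(\tau+\epsilon)\ge2\eta_b\epsilon$. Hence $Z$ first reaches $2\eta_b\epsilon$ at a time $t_0\in(\tau,\tau+\epsilon]$.

Start the adaptive controller at time $\hat\tau$, when the pulse has passed through the actuator, and delay its output by $\hat\tau-t_0\ge0$. The total delay lies in $[\hat\tau-\delta,\hat\tau]$. The term $\int_0^{\hat\tau}\kappa^\top(t,s)x(s)\,ds$ is uniformly bounded and Lipschitz for $t\ge\hat\tau$, and we include it in $\sigma$. Theorem~\ref{thm:main} now applies, with larger values of $\sigma_b$, $d$ and the bound on the initial state.
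\end{proof}

\section{Limits of Delay Compensation}
\label{sec:limit}

We next compare the design with all possible competitors. A \emph{causal controller} is any deterministic map from continuous state trajectories to locally integrable inputs such that $u$ on $[0,t]$ depends only on $x$ on $[0,t]$. It may be nonlinear, time-varying or adaptive, and it may depend on $\tau$, $x_0$, $r$ and $d$. For $\tau>0$, the method of steps gives a unique closed-loop solution. We say that $x$ \emph{grows exponentially} if $\liminf_{t\to\infty}t^{-1}\log\|x\|_t>0$.

\subsection{Uncertainty with finite memory}

The uncertainty constructed below stores energy during one time interval and releases it in the next, an idea familiar from converse small-gain arguments such as \cite{Shamma}. Here it is linear, and its memory and rate do not depend on the controller.

\begin{thm}
\label{thm:limit}
Let $\tau>\tau_*$. There are $r$ and $d$ such that, for every $x_0$ and every causal controller, some $(r,d)$-admissible uncertainty makes $x$ grow exponentially.
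\end{thm}

\begin{proof}
We first construct a functional of the state on an interval that no input chosen during that interval can influence. Since $\theta_b\gamma(\tau)>1$, there are real $f,g_0\in C_c^\infty(0,\tau)$ of unit $\Lt$ norm with $\theta_b\langle g_0,T_\tau f\rangle>1$. The function $H/H_o$ is proper and stable, and has norm one at each point of the imaginary axis. Hence $g_1=(H/H_o)g_0$ is smooth, decays exponentially, and has unit $\Lt$ norm. Define
\[
p_1(t)=\int_t^\infty e^{A_m^\top(s-t)}g_1(s)\,ds,\qquad\text{so that}\qquad-\dot p_1-A_m^\top p_1=g_1 .
\]
The identity $H(-i\omega)^\top H(i\omega)/H_o(i\omega)=H_o(-i\omega)$ gives
\[
b^\top p_1(t)=\int_t^\infty h_o(s-t)g_0(s)\,ds .
\]
Thus $b^\top p_1=0$ on $[\tau,\infty)$, and $\int_0^\tau f\,b^\top p_1=\langle g_0,T_\tau f\rangle$.

For $L>\tau+1$, let $\zeta$ be a smooth cutoff that equals $1$ on $[0,L-1]$ and $0$ on $[L,\infty)$, with $\zeta$ and $\dot\zeta$ bounded independently of $L$. Put $p=\zeta p_1$ and $g=-\dot p-A_m^\top p=\zeta g_1-\dot\zeta p_1$. Then $g\to g_1$ in $\Lt$ as $L\to\infty$. Fix a large $L$, and divide $p$ and $g$ by $\|g\|_\Lt$. We then have
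\[
\|g\|_\Lt=1,\qquad p(L)=0,\qquad b^\top p=0\text{ on }[\tau,L],\qquad\alpha:=\int_0^\tau f\,b^\top p>\frac1{\theta_b}.
\]
Let $m_j=\int_0^Lg^\top(s)x(jL+s)\,ds$. Integration by parts along \eqref{plant} yields
\begin{align}
m_j&=c_j+\int_0^\tau b^\top p(s)\,\eta(jL+s)\,ds,\label{mj}\\
c_j&:=p^\top(0)x(jL)+\int_0^\tau b^\top p(s)\,u(jL+s-\tau)\,ds.\nonumber
\end{align}
By causality, $c_j$ is determined by the trajectory on $[0,jL]$.

Given signs $\varepsilon_0,\varepsilon_1,\dots$, take $\theta=0$ and $\sigma=\varepsilon_0\mu f$, where $\mu=\sigma_b/\|f\|_\Li$. For $j\ge1$ and $(j-1)L\le s<jL$, take
\[
\kappa(t,s)=\theta_b\,\varepsilon_j\,f(t-jL)\,g\big(s-(j-1)L\big).
\]
Then $(\Delta x)(t)=\theta_b\sum_{j\ge1}\varepsilon_jm_{j-1}f(t-jL)$, and Bessel's inequality shows that $\Delta$ has gain at most $\theta_b$. The uncertainty is $(2L,d)$-admissible with $d=(\mu+\theta_b\|g\|_\Li)\|\dot f\|_\Li$, whatever the signs. Equation \eqref{mj} becomes
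\[
m_0=c_0+\varepsilon_0\mu\alpha,\qquad m_j=c_j+\varepsilon_j\theta_b\alpha\,m_{j-1}\quad(j\ge1).
\]
The numbers $c_j$ and $m_{j-1}$ depend only on $\varepsilon_0,\dots,\varepsilon_{j-1}$. Choose the signs inductively so that the two summands never have opposite signs. Then $|m_j|\ge\mu\alpha(\theta_b\alpha)^j$. Since $|m_j|\le\sqrt L\,\|x\|_{(j+1)L}$, the state grows exponentially.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:limit} characterize $\tau_*$. It is the supremum of the delays at which, for each $r$ and $d$, some causal controller keeps the state bounded for every admissible uncertainty.

\subsection{Memoryless uncertainty}

When $r=0$ the uncertainty cannot store energy, and a different construction is needed. We use a second difference of trajectories from which the control cancels exactly.

\begin{thm}
\label{thm:memoryless}
Let $0<\ell\le L$ with $\ell+L\le\tau$. Let $\theta_\pm\in\mathbb R^n$ satisfy $|\theta_\pm|\le\theta_b$, and put $A_\pm=A_m+b\theta_\pm^\top$. Suppose that
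\[
M=\tfrac12e^{A_+(L-\ell)}\big(e^{A_+\ell}-e^{A_-\ell}\big)
\]
has spectral radius greater than one. Then there are $d$ and $x_0$ such that, for every causal controller, some $(0,d)$-admissible uncertainty with $\sigma=0$ makes $x$ grow exponentially.
\end{thm}

\begin{proof}
On $[0,L]$, define the profiles $\vartheta_+=\theta_+$ and $\vartheta_-=\theta_++\zeta(t)(\theta_--\theta_+)$, where $\zeta\in C_c^\infty(0,\ell)$ and $0\le\zeta\le1$. Let $U_\pm(t,s)$ be the transition matrices of $A_m+b\vartheta_\pm^\top(t)$. If $\zeta$ is close enough to $1$ in $\Lo(0,\ell)$, then
\[
M'=\tfrac12\big(U_+(L,0)-U_-(L,0)\big)
\]
is close to $M$ and has an eigenvalue $\mu$ with $|\mu|>1$. Fix such a $\zeta$, a nonzero complex row vector $\xi$ with $\xi M'=\mu\xi$, and a real $x_0$ with $\xi x_0\neq0$. Every concatenation of the two profiles is $(0,d)$-admissible with $d=2\theta_b\|\dot\zeta\|_\Li$.

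For a word $w$ of $j$ signs, let $X(w)$ be the closed-loop state at time $jL$ under the corresponding concatenation. Put $D(w)=\frac12\big(X(w+)-X(w-)\big)$. Since $L\le\tau$, both continuations of $w$ receive the same delayed input on $[jL,(j+1)L]$. Also, $U_+(L,s)=U_-(L,s)$ for $s\ge\ell$. Variation of constants therefore gives
\[
D(w)=M'X(w)+\frac12\int_0^\ell\big(U_+(L,s)-U_-(L,s)\big)b\,u(jL+s-\tau)\,ds .
\]
The input in this integral is evaluated no later than $jL+\ell-\tau\le(j-1)L$. So the integral vanishes for $j=0$, and for $j\ge1$ it does not depend on the last letter of $w$. It follows that
\[
D(\emptyset)=M'x_0,\qquad\tfrac12\big(D(w+)-D(w-)\big)=M'D(w).
\]
Consequently, for each $w$, one of the two signs $\varepsilon$ satisfies $|\xi D(w\varepsilon)|\ge|\mu||\xi D(w)|$. Choosing it at every step produces an infinite word whose prefixes $w_j$ satisfy $|\xi D(w_j)|\ge|\mu|^{j+1}|\xi x_0|$.

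Let $x$ be the trajectory of this infinite word, and let $\varepsilon$ be the letter that follows $w_j$. Subtracting the equations of the two continuations of $w_j$ gives
\[
2D(w_j)=\int_0^LU_{-\varepsilon}(L,s)\,b\,\big(\vartheta_+(s)-\vartheta_-(s)\big)^\top x(jL+s)\,ds .
\]
Thus $|D(w_j)|$ is at most a fixed multiple of $\|x\|_{(j+1)L}$, and $x$ grows exponentially.
\end{proof}

Recall that Theorem~\ref{thm:main} applies whenever $\theta_b\gamma(\tau)<1$, that is, whenever $\tau<\tau_*$.

\begin{cor}
\label{cor:near}
The conclusion of Theorem~\ref{thm:memoryless} holds in each of the following cases:
\begin{itemize}
\item[(a)] $n$ is arbitrary, $\theta_b$ exceeds a constant that depends only on $(A_m,b)$, and $\tau\ge1.05\,\tau_*$;
\item[(b)] $n=1$ and $\theta_b\gamma(\tau)\ge1.1$.
\end{itemize}
\end{cor}

\begin{proof}
(a) Since $h_o(t)=|b|+O(t)$, we have $\gamma(\tau)=2|b|\tau/\pi+O(\tau^2)$. Hence $\theta_b|b|\tau_*\to\pi/2$ as $\theta_b\to\infty$. Take $\ell=0.35\,\tau_*$, $L=2\ell$ and $\theta_\pm=\pm\theta_bb/|b|$. With $\Pi=bb^\top/|b|^2$, we get $A_\pm\ell\to\pm0.175\pi\,\Pi$, and so
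\[
M\to\tfrac12(e^{0.35\pi}-1)\Pi .
\]
The limit has spectral radius greater than one, because $0.35\pi>1.099>\ln3$.

(b) Write $A_m=-a$, and rescale time so that $|b|/\gamma(\tau)=1$. Then $\theta_b|b|\ge1.1$, and $0<a<1$ because $\gamma(\tau)<|b|/a$. Formula \eqref{scalar} gives
\[
\tau=\frac{\arccos(-a)}{\sqrt{1-a^2}}=\int_0^{\pi/2}\frac{d\varphi}{1-a\sin\varphi}=\sum_{j\ge0}I_ja^j,\qquad I_j=\int_0^{\pi/2}\sin^j\varphi\,d\varphi .
\]
Take $b\theta_\pm=\pm1.1$, $\ell=0.7$ and $L=\tau-0.7>\ell$. Then $M=\frac12e^{(1.1-a)L}(1-e^{-1.54})$, where
\[
(1.1-a)L=1.1\Big(\frac\pi2-0.7\Big)+\Big(1.8-\frac\pi2\Big)a+\sum_{j\ge2}(1.1I_j-I_{j-1})a^j .
\]
The values of $I_1,\dots,I_6$ are $1,\frac\pi4,\frac23,\frac{3\pi}{16},\frac8{15},\frac{5\pi}{32}$. The coefficients with $2\le j\le5$ are negative, and their sum exceeds $-0.21$. They are outweighed by the linear term, since $1.8-\pi/2>0.22$. The coefficient with $j=6$ is positive. So are all later ones, because $I_j/I_{j-1}$ is nondecreasing by the Cauchy--Schwarz inequality. Hence $(1.1-a)L>0.957$, and $M>\frac12\cdot2.6\cdot0.78>1$.
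\end{proof}

\section{Numerical Example}
\label{sec:num}

The example of \cite{ND} has $\theta_b=2$ and
\[
A_m=\begin{pmatrix}0&1\\-1&-1.4\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad\text{so that}\qquad H_o(s)=\frac{s+1}{s^2+1.4s+1}.
\]

\subsection{First-order filter}

With $y=\omega^2$,
\[
|\omega H(i\omega)|^2=\frac{y^2+y}{y^2-0.04y+1}<1.23,
\]
because $0.23y^2-1.0492y+1.23$ has negative discriminant. Thus $\|sH\|_\Hi<1.11$. By \eqref{first}, Theorem~\ref{thm:main} applies to the filter $k/(s+k)$ whenever
\[
2.22\,(\hat\tau+1/k)+k|\tau-\hat\tau|\le1 .
\]
On the line $\hat\tau=\tau$, the guaranteed delays compare as follows.
\begin{center}
\begin{tabular}{lccc}
bandwidth $k$&25&50&100\\\hline
computed in \cite{ND}&0.212&0.225&0.233\\
from \eqref{first}&0.41&0.43&0.44
\end{tabular}
\end{center}
For $k=25$, the simulations in \cite{ND} remained stable for delays up to $0.43$, close to the value $0.41$ guaranteed here.

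\subsection{Redesigned filter}

The function $v=e^{0.4t}h_o$ solves $\ddot v+0.6\dot v+0.6v=0$ with $v(0)=1$ and $\dot v(0)=0$. Since $\dot v^2+0.6v^2$ is nonincreasing, $|h_o(t)|\le e^{-0.4t}$. Therefore $\gamma$ is at most the corresponding function for $1/(s+0.4)$, and \eqref{scalar} gives
\[
\tau_*\ge\frac{\arccos(-0.2)}{\sqrt{3.96}}>0.89 .
\]
For each delay up to $0.89$, some filter thus yields the transient bounds \eqref{bounds}.

In the other direction, take $\theta_\pm=\pm(1.6,\,1.2)^\top$, $\ell=0.5$ and $L=1.3$ in Theorem~\ref{thm:memoryless}. To three decimals,
\[
M=\begin{pmatrix}0.541&0.471\\0.554&0.488\end{pmatrix}.
\]
This positive matrix has both row sums greater than one, so its spectral radius exceeds one. No causal controller therefore tolerates a delay of $1.8$ or more against memoryless uncertainty that may vary fast enough.

\section{Conclusion}
\label{sec:conc}

With a suitable rational filter, the delay-compensated $\Lo$ controller retains its transient bounds for every input delay below the threshold $\tau_*$ in \eqref{taustar}. When uncertainties of any finite memory and rate are admitted, no causal controller tolerates a longer delay. For the first-order filter, \eqref{first} and Lemma~\ref{lem:chart} supply the explicit delay ranges asked for in \cite{ND}.

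Several questions remain. The endpoint $\tau=\tau_*$ is not decided. For memoryless uncertainty the exact limit is unknown, and near-optimality is proved only in the two cases of Corollary~\ref{cor:near}. The impossibility results require a sufficiently large rate $d$, so they do not exclude longer delays for slowly varying parameters. Finally, as $\hat\tau$ approaches $\tau_*$, we have no estimate of the filter order or the adaptive gain that is needed, nor of how closely the reference system tracks the command.

\begin{thebibliography}{99}

\bibitem{Smith} Smith OJM. Closer control of loops with dead time. \emph{Chemical Engineering Progress} 1957; \textbf{53}(5):217--219.

\bibitem{Artstein} Artstein Z. Linear systems with delayed controls: a reduction. \emph{IEEE Transactions on Automatic Control} 1982; \textbf{27}(4):869--879.

\bibitem{BPK} Bresch-Pietri D, Krstic M. Adaptive trajectory tracking despite unknown input delay and plant parameters. \emph{Automatica} 2009; \textbf{45}:2074--2081.

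\bibitem{FTZ} Foias C, Tannenbaum A, Zames G. Weighted sensitivity minimization for delay systems. \emph{IEEE Transactions on Automatic Control} 1986; \textbf{31}:763--766.

\bibitem{ZK} Zhou K, Khargonekar PP. On the weighted sensitivity minimization problem for delay systems. \emph{Systems \& Control Letters} 1987; \textbf{8}:307--312.

\bibitem{Sarason} Sarason D. Generalized interpolation in $H^\infty$. \emph{Transactions of the American Mathematical Society} 1967; \textbf{127}:179--203.

\bibitem{MM} Middleton RH, Miller DE. On the achievable delay margin using LTI control for unstable plants. \emph{IEEE Transactions on Automatic Control} 2007; \textbf{52}(7):1194--1207.

\bibitem{Guo} Guo L. Exploring the capability and limits of the feedback mechanism. arXiv:math/0305011, 2003.

\bibitem{PT} Poolla K, Ting T. Nonlinear time-varying controllers for robust stabilization. \emph{IEEE Transactions on Automatic Control} 1987; \textbf{32}:195--200.

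\bibitem{Shamma} Shamma JS. The necessity of the small-gain theorem for time-varying and nonlinear systems. \emph{IEEE Transactions on Automatic Control} 1991; \textbf{36}:1138--1147.

\bibitem{HC} Hovakimyan N, Cao C. \emph{${\cal L}_1$ Adaptive Control Theory: Guaranteed Robustness with Fast Adaptation}. SIAM, 2010.

\bibitem{CH} Cao C, Hovakimyan N. Stability margins of ${\cal L}_1$ adaptive controller: Part II. arXiv:math/0608394, 2006.

\bibitem{JH} Jafarnejadsani H, Hovakimyan N. Optimal filter design for a discrete-time formulation of ${\cal L}_1$-adaptive control. AIAA conference paper, 2015.

\bibitem{SZH} Snyder S, Zhao P, Hovakimyan N. ${\cal L}_1$ adaptive control for switching reference systems: application to flight control. arXiv:2101.00134, 2021.

\bibitem{ND} Nguyen KD, Dankowicz H. Input-delay compensation in a robust adaptive control framework. arXiv:1611.00844, 2016.

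\bibitem{ND17} Nguyen KD, Dankowicz H. Delay robustness and compensation in ${\cal L}_1$ adaptive control. \emph{Procedia IUTAM} 2017; \textbf{22}.

\bibitem{N18} Nguyen KD. A predictor-based model reference adaptive controller for time-delay systems. \emph{IEEE Transactions on Automatic Control} 2018; \textbf{63}(12).

\bibitem{DMN} De Cicco L, Mascolo S, Niculescu SI. Robust stability analysis of Smith predictor-based congestion control algorithms for computer networks. \emph{Automatica} 2011; \textbf{47}(8):1685--1692.

\bibitem{DV} Desoer CA, Vidyasagar M. \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{GLS} Gripenberg G, Londen SO, Staffans O. \emph{Volterra Integral and Functional Equations}. Cambridge University Press, 1990.

\bibitem{PP} Pomet JB, Praly L. Adaptive nonlinear regulation: estimation from the Lyapunov equation. \emph{IEEE Transactions on Automatic Control} 1992; \textbf{37}:729--740.

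\end{thebibliography}

\end{document}
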